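# Sharp limits of convex space-time priors in dynamic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a cartoon-like video can be recovered from noisy X-ray projections, and how much of this accuracy variational regularization can deliver. Such a video is a piecewise smooth image moving along an unknown $C^2$ path. At noise level $\varepsilon$, the minimax mean squared error is $\varepsilon^{4/5}$, as for an image at rest. Our main result is that convex sparsity priors cannot attain it. Every regularizer that is a sum of polynomially many convex functions of few linear forms, with arbitrary auxiliary variables, has error at least $\varepsilon^{2/3}$. This covers $\ell^p$ penalties in all frames and dictionaries, total variation and its generalizations, dynamic optimal transport, and input-convex networks. The exponent $2/3$ is sharp. In contrast, for objects of non-negligible mass, estimating the motion and compensating for it attains $\varepsilon^{4/5}$. We also disprove the conjecture of Bubba, Heikkilä, Labate and Ratti that cylindrical shearlets approximate cartoon-like videos at the rate $\mathscr N^{-2}$, and show that no frame has squared coefficient tails smaller than $\mathscr N^{-1}$ on this class.

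## 1 Introduction

When the target of an X-ray scan moves, each of its states is seen only briefly, and a reconstruction method has to share information across time. Two families of methods do so. The first estimates the motion and compensates for it, either beforehand or jointly with the image [4, 9, 16]. The second regards the video as a single function of space and time and solves

$$\operatorname*{argmin}_f\ \Big\{\tfrac12\|Af-g\|^2+R(f)\Big\},\tag{1.1}$$

where $A$ is the time-dependent X-ray transform and $R$ is a convex prior. Common choices are space-time total variation and its infimal convolutions [17], optimal transport energies [22], and sparsity in a multiscale system [3]. The second approach is convex and needs no motion model. It is natural to ask whether a well-chosen $R$ makes it as accurate as the first.

For static images with $C^2$ edges, sparsity is enough. Curvelets approximate them with squared $\mathscr N$-term error essentially $\mathscr N^{-2}$ [7]. They recover them from Radon data with mean squared error essentially $\varepsilon^{4/5}$, and no method has a better exponent [6]. Bubba, Heikkilä, Labate and Ratti [3] proposed to carry this program over to moving targets by means of *cylindrical shearlets* [11]. They introduced the class of *cartoon-like videos* and conjectured that the rate $\mathscr N^{-2}$ persists on it. They also proved convergence rates for $\ell^p$ regularization with random angles, in the Bregman distance and under a source condition (see [1] for recent results with $p=1$). The conjecture is plausible, because these videos have metric entropy of the same order as static cartoons.

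Here we show that the program cannot succeed with any system. On videos, every frame has squared coefficient tails of order at least $\mathscr N^{-1}$, and cylindrical shearlets have squared error of order at least $\mathscr N^{-2/3}$ (Section 2.2). Our main result, Theorem 7, shows that the obstruction affects a much larger family of regularizers, which we call *local priors*. Together with the upper bounds of Sections 3.4 and 3.5, it gives the following picture for full measurements, up to logarithmic factors.

| Method | Worst-case mean squared error |
|---|---|
| Best estimator | $\varepsilon^{4/5}$ |
| Motion estimation and compensation (mass bounded below) | $\varepsilon^{4/5}$ |
| Problem (1.1), best local prior of polynomial size | $\varepsilon^{2/3}$ |
| Problem (1.1), best local prior of size $\exp(C\varepsilon^{-2/5})$ | $\varepsilon^{4/5}$ |

The gap persists with randomly sampled angles, in both noise regimes of [3]. It also persists when an oracle selects the prior and its parameters from a polynomially long list.

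The mechanism is as follows. Perturb the boundary of a disc in $n$ cells with signs $u_i$, and its path in $n$ time intervals with signs $v_j$. A ray passing just outside the disc then meets the object exactly when $u_i=v_j=1$. The data thus contain a rank-one $n\times n$ pattern, which has only $2n$ degrees of freedom. A small convex program that is cheap on all these patterns is also cheap on a small multiple of a generic matrix, which has $n^2$ degrees of freedom. It therefore either misses the pattern or fits the noise.

The convex-geometric step builds on Fawzi [13], who, drawing on Klartag and Regev [18], used hypercontractivity to bound the Gaussian width of polyhedral relaxations of the semidefinite cone. Song and Parrilo [23] extended this to small semidefinite blocks. Lemma 8 is a primal form of their argument for arbitrary convex blocks. The idea of trading the size of a relaxation against statistical accuracy is due to Chandrasekaran and Jordan [10]. Lower bounds for whole families of penalties are known in sparse regression and under Gaussian designs [8, 27]. The new steps here are the passage from width to the reconstruction error of an arbitrary penalized estimator (Proposition 9), and the discovery that a mere translation produces the hard structure (Lemma 3). We know of no earlier minimax rate for this dynamic model.

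## 2 Cartoon-like videos

We write $\|\cdot\|$ for $L^2$ norms, $|\cdot|$ for Euclidean norms, and $e(\theta)=(\cos\theta,\sin\theta)$ for $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\simeq$ depend only on the parameters of the class.

### 2.1 Construction

Fix $Z>0$ and $0<\rho_1<\rho_0<1$ with $\rho_1<1/4$.

**Definition 1.** The class $\mathcal G$ of *cartoon-like videos* consists of the functions

$$f(x,t)=z(t)\,(h\mathbf 1_S)(x-q(t)),\qquad x\in\mathbb R^2,\ t\in[0,1],$$

where:

- $S=x_0+\{\varrho e(\theta):0\le\varrho\le\rho(\theta)\}\subset[0,1]^2$, with $\rho\in C^2(\mathbb T)$, $|\rho''|\le Z$ and $\rho_1\le\rho\le\rho_0$;
- $h\in C_0^2([0,1]^2)$ and $z\in C_0^2([0,1])$, with all derivatives of order at most two bounded by $1$;
- $q\in C_0^2([0,1];\mathbb R^2)$, with $|q''|\le Z$.

This is the class of [3, Section 2.2.2], with a bound on $q''$ and a lower bound on $\rho$ added. Our lower bounds therefore hold for the original class as well. Videos with $q=0$ are called *cylindrical*. All videos are supported in $\Omega\times[0,1]$, for a fixed square $\Omega$ of integer side.

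Let $\mathcal F$ be the Fourier transform in $x$, and let $P_\Lambda$ be the projection onto the spatial frequencies $|\nu|\le\Lambda$.

**Lemma 2.** *For $f\in\mathcal G$ we have $|\mathcal Ff(\nu,t)|\lesssim(1+|\nu|)^{-1}$ and $\|f-P_\Lambda f\|^2\lesssim\Lambda^{-1}$. Averaging $f$ over spatial squares, or over space-time cubes, of side $2^{-j}$ changes it by $O(2^{-j/2})$. For $0<\eta\le1$, the class $\mathcal G$ contains an $\eta$-net $\mathcal G_\eta$ in $L^2$ with $\log\#\mathcal G_\eta\lesssim1/\eta$.*

*Proof.* The function $f$ is bounded. It has uniformly bounded variation in $x$ for each $t$, and also in $(x,t)$. This gives the Fourier decay. It also shows that a shift by $y$ changes $f$ by $O(|y|^{1/2})$ in $L^2$, which gives the approximation estimates.

Changing $x_0,\rho,q$ by $\eta^2$ and $h,z$ by $\eta$, uniformly, changes $f$ by $O(\eta)$. A bounded subset of $C^2([0,1]^d)$ has a uniform $\gamma$-net of logarithmic cardinality $O(\gamma^{-d/2})$ [19]. The last claim follows. ∎

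An *acquisition scheme* is a measurable family $\mu=(\mu_t)_{t\in[0,1]}$ of probability measures on $\mathbb T$. It defines the data space $Y=L^2(dt\,\mu_t(d\theta)\,ds)$ and the bounded operator

$$A:L^2(\Omega\times(0,1))\to Y,\qquad Af(t,\theta,s)=\int_{\mathbb R}f\big(se(\theta)+\sigma e(\theta)^\perp,t\big)\,d\sigma .$$

*Full measurements* correspond to uniform $\mu_t$. A scheme is *$(D,\ell)$-spread* if $\mu_t(I)\le D\ell$ for all $t$ and all arcs $I$ of length $\ell$.

All our lower bounds use the following videos, which are constructed in Appendix A.

**Lemma 3 (test videos).** *There is $c_1>0$ such that the following holds for all large $n$, with $a=c_1n^{-2}$. There are videos $f_{u,v}\in\mathcal G$, indexed by $u,v\in\{-1,0,1\}^n$ and by an angle $\alpha$ that we suppress. The video $f_0:=f_{0,0}$ is a smooth function of $t$ times the indicator of a fixed disc. For every scheme $\mu$:*

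*(a) $\|f_{u,v}-f_0\|^2\lesssim a$ and $\|A(f_{u,v}-f_0)\|^2\lesssim a^2\log(1/a)$.*

*(b) Changing the sign of $v_j=\pm1$ changes $f_{0,v}$ only on the $j$-th of $n$ disjoint time intervals. The squared norm of the change is $\gtrsim a/n$, and that of its image under $A$ is $\lesssim a^2\log(1/a)/n$.*

*Moreover, for a set of $\alpha$ of measure $\gtrsim1$, there are a set $E\subset\{1,\dots,n\}^2$, numbers $m_{ij}>0$ with $\sum_Em_{ij}\simeq1$, and a linear isometry $W:\mathbb R^E\to Y$ such that:*

*(c) $W^*Af_0=0$, and for $u,v\in\{\pm1\}^n$,*

$$(W^*Af_{u,v})_{ij}=\tau_{ij}\,\mathbf 1\{u_i=v_j=1\},\qquad\text{with }\tau_{ij}\simeq a\sqrt{m_{ij}}\text{ independent of }u,v.$$

*(d) If $\mu$ is $(D,\ell)$-spread and $a\le\ell\le1/n$, then $m_{ij}\lesssim D/n^2$ and $\|W^*A\|^2\lesssim D\ell$.*

For $\omega=(u,v)\in\{\pm1\}^{2n}$, we set

$$p_\omega=(u_iv_j)_{(i,j)\in E},\qquad d_\omega=W^*Af_\omega,\qquad T=\sum_E\tau_{ij}.$$

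Under the hypothesis of (d), the inequality $\sum\sqrt{m_{ij}}\ge\sum m_{ij}/\max\sqrt{m_{ij}}$ gives

$$|\tau|\lesssim a,\qquad T\gtrsim an/\sqrt D.\tag{2.1}$$

We also use Bonami's inequality [21, Theorem 9.21]. For a polynomial $\Pi$ of degree at most two on the uniform cube $\{\pm1\}^{2n}$,

$$\|\Pi\|_{L^k}\le(k-1)\|\Pi\|_{L^2},\qquad k\ge2.\tag{2.2}$$

### 2.2 Sparse approximations

We need only the following properties of the cylindrical shearlets $(\psi_\lambda)$ defined in [3, Section 2.1]. An element of scale $j$ has a three-dimensional Fourier transform bounded by $C2^{-5j/2}$. This transform is supported where $|(\nu,\nu_3)|\simeq4^j$ and $\nu$ lies in a double sector of aperture $O(2^{-j})$. The coarse-scale elements have bounded frequency support.

**Proposition 4.** *For the cylindrical video $f_0$ and every set $I$ of $\mathscr N\ge1$ indices,*

$$\Big\|f_0-\sum_{\lambda\in I}\langle f_0,\psi_\lambda\rangle\psi_\lambda\Big\|^2\gtrsim\mathscr N^{-2/3}.$$

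*Proof.* The three-dimensional Fourier transform of $f_0$ is the product of a Schwartz function of $\nu_3$ and the transform of the indicator of a disc. By the asymptotics of the Bessel function $J_1$, the latter is $O(|\nu|^{-3/2})$, and its energy on $\Lambda\le|\nu|\le2\Lambda$ is $\simeq\Lambda^{-1}$ for large $\Lambda$.

Let $F$ be the projection of $f_0$ onto the frequencies with $4^J\le|\nu|\le2\cdot4^J$ and $|\nu_3|\le4^J$. For large $J$ we have $\langle f_0,F\rangle=\|F\|^2\simeq4^{-J}$. Only scales $j=J+O(1)$ meet the spectrum of $F$, and at these scales

$$|\langle f_0,\psi_\lambda\rangle|+|\langle F,\psi_\lambda\rangle|\lesssim2^{-5j/2}\,2^{-j}\int_0^{C4^j}\varrho^{-1/2}\,d\varrho\lesssim2^{-5J/2}.$$

Hence the inner product of the error with $F$ has modulus at least $\|F\|^2-C\mathscr N2^{-5J}$. Choose $2^{3J}\simeq\mathscr N$, with a large enough constant. The error then has norm at least $\|F\|/2$. ∎

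**Remark 2.1.** Proposition 4 disproves the conjecture of [3, Section 2.2.2]. Since $f_0$ is cylindrical, it also contradicts the estimate $\mathscr N^{-2}\log^3\mathscr N$ of [11], in the form and for the system recalled in [3]. An atom of scale $j$ lasts only a time $4^{-j}$, so even a static edge needs $2^j\cdot4^j$ of them. The convergence rates of [3, Section 3] do not rely on that estimate.

One might hope to rescue the conjecture by changing the system. This is impossible at the level of coefficient decay, from which such approximation estimates are derived.

**Theorem 5.** *For every frame $(\psi_i)$ of $L^2(\mathbb R^3)$ there is $c>0$ such that, for all $\mathscr N\ge1$,*

$$\sup_{f\in\mathcal G}\ \inf_{\#I\le\mathscr N}\ \sum_{i\notin I}|\langle f,\psi_i\rangle|^2\ge\frac c{\mathscr N}.$$

*Proof.* Denote the left-hand side by $\gamma^2$. Constants may depend on the frame bounds. Apply Lemma 3 to full measurements, with $\ell=a$ and $D=1$. Let $\mathcal T$ be the restriction to $\Omega\times(0,1)$ followed by $W^*A$, so that $\|\mathcal T\|^2\lesssim a$.

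Let $(\tilde\psi_i)$ be the canonical dual frame. Take $\omega$ uniformly distributed and put $X_i=\langle\mathcal T\tilde\psi_i,p_\omega\rangle$. The frame bounds give

$$\sum_i|X_i|^2\lesssim an^2,\qquad|\mathcal T\tilde\psi_i|^2\lesssim a,\qquad\sum_i|\mathcal T\tilde\psi_i|^2\lesssim an^2 .$$

By (2.2), $\mathbb E\sum_i|X_i|^4\lesssim\sum_i|\mathcal T\tilde\psi_i|^4\lesssim a^2n^2$.

The coefficients $c_i=\langle f_\omega-f_0,\psi_i\rangle$ have $\ell^2$ norm $\lesssim\sqrt a$. After $2\mathscr N$ of them are removed, the norm is at most $2\gamma$. Apply Hölder's inequality to the removed terms and the Cauchy–Schwarz inequality to the others:

$$an\lesssim\frac T4=\mathbb E\langle d_\omega,p_\omega\rangle=\mathbb E\sum_ic_iX_i\lesssim\sqrt a\,\mathscr N^{1/4}(a^2n^2)^{1/4}+\gamma\sqrt a\,n .$$

For $n=\lceil C\sqrt{\mathscr N}\rceil$ with $C$ large, the first term on the right is absorbed. Thus $\gamma^2\gtrsim a\simeq\mathscr N^{-1}$. ∎

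Up to logarithms, $\mathscr N^{-1}$ is the rate of ordinary 3D shearlets on arbitrary three-dimensional cartoons [15]. So no frame profits from the fact that the edge moves rigidly. The usual entropy argument cannot detect this, since by Lemma 2 it gives only $\mathscr N^{-2}$.

## 3 Regularizing a dynamic inverse problem with convex priors

### 3.1 Dynamic inverse problems

We wish to recover $f\in\mathcal G$ from

$$g=Af+\varepsilon\xi,\tag{3.1}$$

where $\xi$ is Gaussian white noise on $Y$ and $\varepsilon>0$ is small. The *risk* of an estimator $\tilde f$ is $\mathbb E\|\tilde f-f\|^2$.

**Motivating Example, Step 1 (random angles).** Split $[0,1]$ into $K$ equal time steps. In each step, draw $N$ angles uniformly and independently, and let $\mu_t$ be their empirical measure. If every projection carries white noise of level $\delta$ in $(t,s)$, we obtain (3.1) with $\varepsilon=\delta/\sqrt N$. This is the sampling model of [3, Section 3.4], with a continuous detector and piecewise constant angles.

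If $\delta N\ge1$, then $N\varepsilon^{2/3}=(\delta N)^{2/3}\ge1$. Chernoff's inequality and a union bound over $O(K\varepsilon^{-2/3})$ arcs then show that, with probability at least $1/2$, the scheme is $(D,\varepsilon^{2/3})$-spread with $D=C\log(K/\varepsilon)$.

### 3.2 Regularization with local priors

**Definition 6.** A *local prior of size $M$ and order $r$* is a functional

$$R(f)=\inf_{w\in\mathbb R^d}\ \sum_{k=1}^M\varphi_k\big(H_k(f,w)\big)$$

on a subspace $V\subset L^2(\Omega\times(0,1))$ of dimension at most $M$. Here $d$ is arbitrary, the maps $H_k:V\times\mathbb R^d\to\mathbb R^r$ are linear, and the functions $\varphi_k:\mathbb R^r\to(-\infty,\infty]$ are convex. We require that

$$\mathcal J_g(f)=\tfrac12\|Af\|^2-\langle Af,g\rangle+R(f)$$

attain a finite minimum on $V$ for every $g$. The *regularized solution* $f^\varepsilon$ is any measurable choice of minimizer.

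Minimizing $\mathcal J_g$ is the usual meaning of (1.1) under white noise. Regularization parameters are absorbed into the $\varphi_k$. The word "local" refers only to the number $r$ of arguments of each term. The linear forms themselves may depend on the whole video.

**Motivating Example, Step 2 (priors in use).** Once discretized at a resolution polynomial in $\varepsilon$, the following have polynomial size and bounded order:

- weighted $\ell^p$ penalties, $1\le p<\infty$, in analysis or synthesis form and in any system, including the prior of [3];
- space-time total variation, total generalized variation, and their infimal convolutions [17];
- the Benamou–Brenier energy under the continuity equation [22];
- convex ridge regularizers [14] and input-convex networks [2] with polynomially many neurons, using one auxiliary variable and one epigraph constraint per neuron;
- sums of these, with or without non-negativity constraints.

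Nuclear norms of $k\times k$ patches have order $k^2$.

We can now state the main result.

**Theorem 7.** *Let $L=r+\log(M/\varepsilon)$ and $D\ge1$. Assume that $\varepsilon$ is sufficiently small and that $DL\le\varepsilon^{-1/45}$. There is a probability distribution $\mathcal P$ on $\mathcal G$, depending only on $\varepsilon$, $D$ and $L$, with the following property. For every $(D,\varepsilon^{2/3})$-spread scheme and all local priors $R_1,\dots,R_M$ of size $M$ and order $r$, the regularized solutions satisfy*

$$\int\mathbb E\min_{k\le M}\|f_k^\varepsilon-f\|^2\,d\mathcal P(f)\gtrsim\frac{\varepsilon^{2/3}}{D^4L^6}.$$

The priors may depend on $\varepsilon$ and on the scheme. The minimum over $k$ accounts for every rule that selects a prior or a parameter from a list, even a rule that knows $f$. For full measurements, the theorem shows that a risk of order $\varepsilon^{2/3+\gamma}$, with $0<\gamma\le2/15$, requires $r+\log M\gtrsim\varepsilon^{-\gamma/6}$.

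### 3.3 Proof of the lower bound

Let $n,E,W,\tau$ be as in Lemma 3. Let $L$ be any number with $L\ge r+\log(Mn)$, and put $\beta=10^{-3}n^{-2}$. Fix a set $\mathcal X\subset\{\pm1\}^{2n}$ containing at least a fraction $1/(2M)$ of the cube. We denote averages over $\omega\in\mathcal X$ by $\mathbf E$ or by a bar.

Suppose that $\mathbf E|\gamma|\le1$ and $|\gamma|\le B_0$, where $B_0\ge e^2$. Hölder's inequality with exponent $k=\log(2MB_0)$ and (2.2) give

$$|\mathbf E[\gamma\Pi]|\le B_0^{1/k}(2M)^{1/k}(k-1)\|\Pi\|_{L^2}\le e\log(2MB_0)\,\|\Pi\|_{L^2}\tag{3.2}$$

for every polynomial $\Pi$ of degree at most two. Here $\|\Pi\|_{L^2}$ is taken on the whole cube.

The next lemma says that a certain signed combination of the points of $\mathcal X$ looks like a convex combination to every term of a small program.

**Lemma 8.** *There is $\kappa\simeq L^{-3/2}$, with $\kappa\le1$, such that the following holds for any maps $y_1,\dots,y_{2M+1}:\mathcal X\to\mathbb R^{r+1}$. There are a set $G\subset\mathcal X$ of relative size at least $1-\beta$ and a symmetric Borel set $\Gamma\subset\mathbb R^E$ of standard Gaussian measure at least $1-\beta$ such that*

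$$\bar y_k+\kappa\,\mathbf E\big[\mathbf 1_G\,(y_k-\bar y_k)\langle p_\omega,\zeta\rangle\big]\in\operatorname{conv}y_k(\mathcal X)\qquad\text{for all $k$ and all }\zeta\in\Gamma.\tag{3.3}$$

*Proof.* We may assume that $\bar y_k=0$, and we work in the span of $y_k(\mathcal X)$. On linear functionals $\lambda$ on this span, define the norm $\|\lambda\|_k=\mathbf E|\lambda(y_k)|$. Let $\|\cdot\|_k^*$ be the dual norm. Since $\lambda(y_k)$ has mean zero, $\max_{\mathcal X}\lambda(y_k)\ge\|\lambda\|_k/2$. By separation, $\operatorname{conv}y_k(\mathcal X)$ contains the ball $\{\|y\|_k^*\le1/2\}$.

An Auerbach basis $(\lambda_i)$ consists of at most $r+1$ unit functionals with $\|y\|_k^*\le\sum_i|\lambda_i(y)|$ for all $y$. Hence $\mathbf E\|y_k\|_k^*\le r+1$. Put $B_0=(r+1)(2M+1)/\beta$ and

$$G=\{\omega\in\mathcal X:\|y_k(\omega)\|_k^*\le B_0\text{ for all }k\}.$$

By Markov's inequality, $G$ has the required size.

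Let $Y_k(\zeta)=\mathbf E[\mathbf 1_Gy_k\langle p_\omega,\zeta\rangle]$, with $\zeta$ standard Gaussian. For a unit functional $\lambda$, the variable $\lambda(Y_k(\zeta))$ is centred Gaussian. Its standard deviation is $|\mathbf E[\gamma p_\omega]|$, where $\gamma=\mathbf 1_G\lambda(y_k)$. We have $\mathbf E|\gamma|\le1$ and $|\gamma|\le B_0$. Applying (3.2) to $\Pi=\langle p_\omega,y\rangle$ for unit vectors $y$ shows that the standard deviation is $O(L)$.

Each unit sphere of functionals has a $1/2$-net of at most $5^{r+1}$ points, and $\log(2(2M+1)5^{r+1}/\beta)\lesssim L$. By a union bound, the symmetric set $\Gamma=\{\zeta:\max_k\|Y_k(\zeta)\|_k^*\le CL^{3/2}\}$ has measure at least $1-\beta$. Take $\kappa=(2CL^{3/2})^{-1}$. ∎

Before applying the lemma, we record a stability property. If $f$ minimizes $\mathcal J_g$, then $\mathcal J_g(f')\ge\mathcal J_g(f)+\frac12\|A(f-f')\|^2$ for all $f'\in V$. If $f'$ minimizes $\mathcal J_{g'}$, adding the symmetric inequality gives

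$$\|A(f-f')\|\le\|g-g'\|.\tag{3.4}$$

Thus $Af^\varepsilon$ is unique and $1$-Lipschitz in the data. Consequently $\Phi(g)=\min\mathcal J_g$ is continuous and grows at most quadratically. Only the component of $g$ in the finite-dimensional space $AV+\operatorname{ran}W$ matters below, so we may treat $\xi$ as a standard Gaussian vector.

**Proposition 9.** *Let $R$ be a local prior of size $M$ and order $r$. Let $f_\omega^\varepsilon$ be its solution for the data $Af_\omega+\varepsilon\xi$, and put $\Delta=\max_\omega\|A(f_\omega-f_0)\|$. There is an absolute constant $c>0$ such that, if*

$$L\sqrt n\,|\tau|\le cT\qquad\text{and}\qquad\Delta^2\le c\,\varepsilon TL^{-3},\tag{3.5}$$

*then $\mathbb E|W^*A(f_\omega^\varepsilon-f_\omega)|^2>(T/16n)^2$ for some $\omega\in\mathcal X$.*

*Proof.* Put $b_\omega=W^*Af_\omega^\varepsilon$, $e_\omega=b_\omega-d_\omega$ and $\eta^2=\mathbf E|e_\omega|^2$. These are continuous functions of $\xi$. Suppose, for a contradiction, that $\mathbb E\eta^2\le(T/16n)^2$. In Steps 1–3 we fix $\xi$ and put $g=Af_0+\varepsilon\xi$.

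*Step 1: all the solutions nearly minimize the same functional.* Let $f_0^\varepsilon$ minimize $\mathcal J_g$, and let $k_\omega=A(f_\omega-f_0)$. Since $f_\omega^\varepsilon$ minimizes $\mathcal J_{g+k_\omega}$, (3.4) gives

$$\mathcal J_g(f_\omega^\varepsilon)\le\mathcal J_g(f_0^\varepsilon)+\langle A(f_\omega^\varepsilon-f_0^\varepsilon),k_\omega\rangle\le\Phi(g)+\Delta^2 .$$

*Step 2: more near-minimizers.* In an orthonormal basis of $AV$, the data term is a sum of at most $M$ convex functions of one linear form each. So $\mathcal J_g(f)=\inf_w\sum_{k\le2M}\varphi_k(H_k(f,w))$, with terms of order $r$. As $\Delta>0$, we can choose $w_\omega$ such that the numbers $t_k(\omega)=\varphi_k(H_k(f_\omega^\varepsilon,w_\omega))$ have sum at most $\Phi(g)+2\Delta^2$.

Apply Lemma 8 to the $2M$ maps $\omega\mapsto(H_k(f_\omega^\varepsilon,w_\omega),t_k(\omega))$ and to the map $\omega\mapsto\sum_kt_k(\omega)$. For $\zeta\in\Gamma$, apply the linear operation in (3.3) to $f_\omega^\varepsilon$, $w_\omega$ and $t_k(\omega)$. Call the results $f(\zeta)$, $w(\zeta)$ and $t_k(\zeta)$.

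By (3.3), each pair $(H_k(f(\zeta),w(\zeta)),t_k(\zeta))$ lies in the epigraph of $\varphi_k$, and $\sum_kt_k(\zeta)\le\Phi(g)+2\Delta^2$. For $\zeta\notin\Gamma$, let $f(\zeta)=\mathbf Ef_\omega^\varepsilon$. In both cases,

$$\mathcal J_g(f(\zeta))\le\Phi(g)+2\Delta^2,\qquad W^*Af(\zeta)=\bar b+\kappa\mathbf 1_\Gamma(\zeta)\,\mathbf E\big[\mathbf 1_G(b_\omega-\bar b)\langle p_\omega,\zeta\rangle\big].\tag{3.6}$$

*Step 3: these near-minimizers correlate with fresh noise.* Let $\zeta$ be an independent standard Gaussian vector. We claim that

$$Q:=\mathbf E\,\mathbb E_\zeta\big[\mathbf 1_G\mathbf 1_\Gamma\langle b_\omega-\bar b,\zeta\rangle\langle p_\omega,\zeta\rangle\big]\ge T/8-n\eta.\tag{3.7}$$

Split $b_\omega=d_\omega+e_\omega$. Since $|p_\omega|\le n$, the Cauchy–Schwarz inequality bounds the contribution of $e_\omega-\bar e$ by $n\eta$ in absolute value.

Without the two indicators, the contribution of $d_\omega-\bar d$ is $\mathbf E\langle d_\omega-\bar d,p_\omega\rangle$. By Lemma 3(c),

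$$\langle d_\omega-\bar d,p_\omega\rangle=\frac T4+\frac14\sum_E\tau_{ij}(u_i+v_j+u_iv_j)-\langle\bar d,p_\omega\rangle .$$

The non-constant part is a polynomial of degree two with $L^2$ norm $\lesssim\sqrt n|\tau|$. By (3.2) with $\gamma=1$, and by (3.5), the average over $\mathcal X$ is at least $T/5$.

Inserting $\mathbf 1_G$ costs at most $\beta T$, because $|\langle d_\omega-\bar d,p_\omega\rangle|\le T$. Inserting $\mathbf 1_\Gamma$ costs at most $\sqrt{3\beta}\,nT$. This follows from the Cauchy–Schwarz inequality, the bound $|d_\omega-\bar d|\le T$, and $\mathbb E_\zeta\langle y,\zeta\rangle^2\langle y',\zeta\rangle^2\le3|y|^2|y'|^2$. The two costs sum to less than $0.06\,T$, which proves (3.7).

*Step 4: rotating the noise.* Put $\xi_0=W^*\xi$ and

$$g'=g+\varepsilon W\big((\sin\kappa)\zeta-(1-\cos\kappa)\xi_0\big).$$

This replaces $\xi_0$ by $(\cos\kappa)\xi_0+(\sin\kappa)\zeta$, so $g'$ has the same law as $g$. Use $\Phi(g')\le\mathcal J_{g'}(f(\zeta))$ and average over $\zeta$ with $\xi$ fixed. By (3.6), (3.7) and the symmetry of $\Gamma$,

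$$\mathbb E_\zeta\Phi(g')\le\Phi(g)+2\Delta^2-\varepsilon\kappa\sin\kappa\,(T/8-n\eta)+\varepsilon(1-\cos\kappa)\langle\bar b,\xi_0\rangle .$$

This inequality no longer involves $G$ or $\Gamma$, and all its terms are integrable in $\xi$. Take expectations. The terms with $\Phi$ cancel. We have $n\,\mathbb E\eta\le T/16$ and, as $\bar d$ is deterministic, $\mathbb E\langle\bar b,\xi_0\rangle=\mathbb E\langle\bar e,\xi_0\rangle\le T/16$. Since $\sin\kappa\ge0.8\kappa$ and $1-\cos\kappa\le\kappa^2/2$, we obtain

$$0.3\,\varepsilon\kappa^2\,T/16\le2\Delta^2 .$$

For small $c$, this contradicts (3.5). ∎

*Proof of Theorem 7.* Take $n=\lceil C_2D^{1/2}L^{3/2}\varepsilon^{-1/3}\rceil$, with $C_2$ large. Let $\mathcal P$ be the law of $f_\omega$ for uniformly distributed $\alpha$ and $\omega$. For small $\varepsilon$ we have $a\le\varepsilon^{2/3}\le1/n$. So Lemma 3(d) applies with $\ell=\varepsilon^{2/3}$, and $L\ge r+\log(Mn)$. Fix $\alpha$ in the set of measure $\gtrsim1$ given by Lemma 3.

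We check (3.5) using (2.1). The first condition holds because $L\sqrt D\le\varepsilon^{-1/45}$ and $\sqrt n\ge\varepsilon^{-1/6}$. For the second, Lemma 3(a) gives $\Delta^2\lesssim a^2L$. Hence

$$\frac{\Delta^2L^3}{\varepsilon T}\lesssim\frac{\sqrt D\,L^4}{\varepsilon n^3}\le C_2^{-3},$$

which is small enough for large $C_2$.

Let $\eta_0=T/16n$, and let $e_k(\omega,\xi)$ be the value of $|W^*A(f_\omega^\varepsilon-f_\omega)|$ for the prior $R_k$. By Proposition 9, for each $k$ the points $\omega$ with $\mathbb Ee_k^2\le\eta_0^2$ form less than a fraction $1/(2M)$ of the cube. So for at least half of all $\omega$, we have $\mathbb Ee_k^2>\eta_0^2$ for every $k$.

By (3.4), each $e_k$ is $\varepsilon$-Lipschitz in $\xi$. The Gaussian Poincaré inequality and Gaussian concentration therefore give, for these $\omega$,

$$\mathbb E\min_ke_k\ge\eta_0-\varepsilon-\varepsilon\sqrt{2\log M}\ge\eta_0/2 .$$

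The last step uses $\eta_0\gtrsim a/\sqrt D\gtrsim\varepsilon^{2/3+1/15}$. Finally, Lemma 3(d) gives

$$\mathbb E\min_k\|f_k^\varepsilon-f_\omega\|^2\ge\frac{\eta_0^2}{4\|W^*A\|^2}\gtrsim\frac{a^2}{D^2\varepsilon^{2/3}}\simeq\frac{\varepsilon^{2/3}}{D^4L^6}.$$

Averaging over $\omega$ and $\alpha$ completes the proof. ∎

### 3.4 Sampled measurements: minimax rates

We next show that the data contain substantially more information than local priors extract.

**Theorem 10.** *For every scheme, fixed or drawn independently of the noise, every estimator satisfies*

$$\sup_{f\in\mathcal G}\mathbb E\|\tilde f-f\|^2\gtrsim\Big(\frac{\varepsilon^2}{\log(1/\varepsilon)}\Big)^{2/5}.$$

*For random angles with $NK\ge2$, there is an estimator with*

$$\sup_{f\in\mathcal G}\mathbb E\|\tilde f-f\|^2\lesssim\varepsilon^{4/5}+\Big(\frac{\log(NK)}{NK}\Big)^{2/3}.$$

*For full measurements, the same upper bound holds without the second term.*

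*Proof. Lower bound.* Use the videos $f_{0,v}$, $v\in\{\pm1\}^n$, with $n\simeq(\varepsilon^{-2}\log(1/\varepsilon))^{1/5}$. By Lemma 3(b), the Kullback–Leibler divergence between neighbouring hypotheses is $O(1)$. The loss is additive over the $n$ time intervals, with squared separation $\gtrsim a/n$ on each. Assouad's lemma [24, Section 2.7] gives average risk $\gtrsim a$, for every realization of the scheme.

*Upper bound.* Let $\eta^2$ be the claimed rate, which we may assume is at most $1$. Put $\Lambda=2\eta^{-2}$ and $P=P_\Lambda$. Define $B\psi$ by prescribing its Fourier transform in $s$ to be $\pi|\varrho|\mathbf 1_{|\varrho|\le\Lambda}\mathcal F\psi(\varrho e(\theta),t)$. By the Fourier slice theorem,

$$[\phi,\psi]:=\langle A\phi,B\psi\rangle=\pi\int_0^1\!\int_{\mathbb T}\int_{-\Lambda}^{\Lambda}\big(\mathcal F\phi\,\overline{\mathcal F\psi}\big)(\varrho e(\theta),t)\,|\varrho|\,d\varrho\,\mu_t(d\theta)\,dt,\qquad\|B\psi\|^2\le\pi\Lambda[\psi,\psi].\tag{3.8}$$

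For full measurements, $[\phi,\psi]=\langle P\phi,P\psi\rangle$. For random angles, $[\phi,\psi]$ has this mean and is the average of $NK$ independent positive semidefinite forms $[\phi,\psi]_l$. By Lemma 2, $[\phi,\phi]_l\lesssim\log\Lambda$ whenever $\phi$ is a video or a difference of two videos. For such $\phi$, the Cauchy–Schwarz inequality gives $[\phi,\psi]_l^2\lesssim[\psi,\psi]_l\log\Lambda$.

Let $\tilde f$ minimize $\|P\phi\|^2-2\langle g,B\phi\rangle$ over $\phi\in\mathcal G_\eta$. Choose $\phi_0\in\mathcal G_\eta$ within $\eta$ of $f$. With $\Xi(\psi)=\langle g,B\psi\rangle-\langle Pf,P\psi\rangle$, minimality gives

$$\|P(\tilde f-f)\|^2\le\eta^2+2\,\Xi(\tilde f-\phi_0).\tag{3.9}$$

For $y\ge1$, put $H=y+\log\#\mathcal G_\eta$ and $\gamma=H\log\Lambda/(NK)$. For full measurements, put $\gamma=0$. We use Bernstein's inequality, the Gaussian tail bound conditionally on the angles, and a union bound. With probability at least $1-Ce^{-y}$, every $\psi\in\mathcal G_\eta-\phi_0$ satisfies

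$$\big|[f,\psi]-\langle Pf,P\psi\rangle\big|\lesssim\|P\psi\|\sqrt\gamma+\gamma,\qquad[\psi,\psi]\lesssim\|P\psi\|^2+\gamma,\qquad|\langle\xi,B\psi\rangle|\lesssim\sqrt{\Lambda H[\psi,\psi]}.$$

On this event, $\Xi(\psi)\le\frac18\|P\psi\|^2+C(\gamma+\varepsilon^2\Lambda H)$. Insert this into (3.9) and integrate over $y$. Lemma 2 bounds $\#\mathcal G_\eta$ and the high frequencies of $\tilde f$ and $f$. We get

$$\mathbb E\|\tilde f-f\|^2\lesssim\eta^2+\frac1\eta\Big(\varepsilon^2\Lambda+\frac{\log\Lambda}{NK}\Big)\lesssim\eta^2 .\qquad∎$$

**Motivating Example, Step 3 (the two noise regimes).** Let $K$ be at most polynomial in $N$. Since $\mathcal P$ does not depend on the angles, Theorem 7 may be averaged over them. Up to logarithms, for local priors of polynomial size and bounded order we obtain:

- *Fixed noise.* The minimax risk is $N^{-2/5}$, while every such prior has risk at least $N^{-1/3}$.
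- *Decreasing noise*, with $\delta=1/N$ and $K\ge N$. The minimax risk is $N^{-6/5}$, while every such prior has risk at least $N^{-1}$.

The exponents $1/3$ and $1$ also appear in [3], but for a different error measure and under a source condition.

Theorem 10 applies as well to one projection per time step. If each projection has a fixed signal-to-noise ratio, then $N=1$ and $\varepsilon^2\simeq1/K$. The minimax risk is then $K^{-2/5}$, up to a logarithm.

### 3.5 Full measurements: attaining the bounds

In this section $\mu_t$ is uniform. We first show that the exponent in Theorem 7 is sharp, and that the restriction on the size cannot be dropped.

**Proposition 11.** *There are local priors of order one with the following sizes and worst-case risks on $\mathcal G$:*

*(i) size $\varepsilon^{-C}$ and risk $\lesssim\varepsilon^{2/3}\log^2(1/\varepsilon)$;*

*(ii) size $\exp(C\varepsilon^{-2/5})$ and risk $\lesssim\varepsilon^{4/5}\log^2(1/\varepsilon)$.*

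*Proof.* Let $\Lambda=2^J$. For $0\le j\le J$, let $V_j$ consist of the functions on $\Omega\times(0,1)$ that are constant on dyadic boxes of spatial side $2^{-j}$ and duration $2^{-J}$. Let $\Pi_j$ denote spatial averaging at scale $2^{-j}$. Put $V_{-1}=\{0\}$ and $\Pi_{-1}=0$.

The norm $\|A\phi\|$ is a constant multiple of the $L^2_t\dot H_x^{-1/2}$ norm. So we have the standard inverse and approximation estimates

$$\|\phi\|\lesssim2^{j/2}\|A\phi\|\quad(\phi\in V_j),\qquad\|A(\phi-\Pi_j\phi)\|\lesssim2^{-j/2}\|\phi-\Pi_j\phi\|.$$

The first follows by testing against a smooth bump on each square. The second follows from Poincaré's inequality, duality and interpolation.

Let $Q_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$ for the inner product $\langle A\cdot,A\cdot\rangle$. Since $A$ acts in the same way at all times, $Q_j\Pi_{j-1}=0$. Hence

$$\|Q_j\phi\|\lesssim2^{j/2}\|AQ_j\phi\|\lesssim\|\phi-\Pi_{j-1}\phi\|\le\|\phi\|.\tag{3.10}$$

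The operator $\sum_jQ_j$ fixes $V_J$ and has norm $O(J)$. By Lemma 2, it changes each video by $O(J\Lambda^{-1/2})$.

Let $\mathcal K$ be a polytope that contains a point $f^\circ$ within $C\Lambda^{-1/2}$ of any given $f\in\mathcal G$. Let $R$ be the indicator of $\sum_jQ_j\mathcal K\subset V_J$, equal to $0$ on this set and $+\infty$ elsewhere. Using vertex weights as auxiliary variables, $R$ has order one. Its size is polynomial in $\Lambda$ and in the number of vertices.

The minimization splits over $j$. Comparing $Q_jf^\varepsilon$ with $Q_jf^\circ$ gives

$$\mathbb E\|AQ_j(f^\varepsilon-f)\|^2\le\|AQ_j(f^\circ-f)\|^2+4\varepsilon w_j,\qquad w_j:=\mathbb E\sup_{\phi\in\mathcal K}|\langle\xi,AQ_j\phi\rangle| .$$

By (3.10) and the triangle inequality,

$$\big(\mathbb E\|f^\varepsilon-f\|^2\big)^{1/2}\lesssim J\Lambda^{-1/2}+\sum_{j=0}^J(\varepsilon2^jw_j)^{1/2}.\tag{3.11}$$

For (ii), take $\Lambda\simeq\varepsilon^{-4/5}$ and $\mathcal K=\operatorname{conv}\mathcal G_{\Lambda^{-1/2}}$. By (3.10) and Lemma 2, the set $AQ_j\mathcal G$ has radius $\lesssim2^{-j}$, and its entropy at scale $y$ is $\lesssim2^{-j/2}/y$. Dudley's inequality [25, Section 8.1] gives $w_j\lesssim2^{-3j/4}$. Now (ii) follows from (3.11).

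For (i), take $\Lambda\simeq\varepsilon^{-2/3}$. We use platelets [26]. For $b=2^{-k}\ge\Lambda^{-1/2}$, partition the domain into cubes of side $b$. On each cube, approximate $f$ by an affine function times the indicator of a half-space, with parameters rounded to a grid of spacing $\Lambda^{-1}$. Call the result $f_k$.

The moving edge is a uniformly $C^2$ surface, so it meets $O(b^{-2})$ cubes. On these the $L^2$ error is $O(b^2)$, and on the other $O(b^{-3})$ cubes it is $O(b^{7/2})$. Therefore $\|f-f_k\|\lesssim b$, and the $L^2$ errors on the individual cubes sum to $O(1)$. With $f_{-1}=0$, the $L^2$ norms of $f_k-f_{k-1}$ on the cubes of side $2^{-k}$ also sum to $O(1)$.

Let $\mathcal D$ be the set of all possible restrictions of $f_k-f_{k-1}$ to such a cube, normalized in $L^2$. It has $\Lambda^{O(1)}$ elements. By telescoping, the finest approximant lies in $\mathcal K=CJ\operatorname{conv}(\pm\mathcal D)$. By (3.10) and the Gaussian maximal inequality, $w_j\lesssim J^{3/2}2^{-j/2}$. Now (i) follows from (3.11). ∎

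The prior in (ii) and the estimator of Theorem 10 involve exponentially many videos. Explicit motion estimation avoids this. Let $\mathcal G_*$ consist of the videos with $|\int h\mathbf 1_S|\ge m_*$, for a fixed $m_*>0$. For small $m_*$, it contains all the test videos, so our lower bounds hold on $\mathcal G_*$.

We use the classical fact that moments of projections reveal translations (see, e.g., [12]). We also use the following result [7, Theorem 1.2]. There is a real Parseval frame of curvelets in which the $k$-th largest coefficient of $h\mathbf 1_S$ is $O(k^{-3/2}\log^{3/2}(k+1))$, uniformly over such cartoons in a fixed bounded region. The frame is dilated to fit the region.

**Proposition 12.** *Tracking the centroid, backprojecting along the estimated path, and thresholding curvelet coefficients yields risk $\lesssim\varepsilon^{4/5}\log^2(1/\varepsilon)$ on $\mathcal G_*$. The constant depends on $m_*$.*

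*Proof.* Adding and subtracting an independent copy of the noise gives two independent data sets $g^\pm$, each of noise level $\sqrt2\varepsilon$.

*Step 1: the motion.* Write $f(x,t)=m(t)F(x-c(t))$, where $F$ is a bounded multiple of a translate of $h\mathbf 1_S$, with unit mass and zero first moment. The functions $m(t)=\int f\,dx$ and $p(t)=m(t)c(t)=\int xf\,dx$ are bounded in $C_0^2([0,1])$. They are the angular averages of $\int Af\,ds$ and $2e(\theta)\int sAf\,ds$, where $s$ ranges over a fixed interval. So $g^+$ provides both in white noise of level $O(\varepsilon)$.

Truncating Fourier series at frequency $\varepsilon^{-2/5}$ gives estimates with

$$\mathbb E\|\tilde m-m\|^2+\mathbb E\|\tilde p-p\|^2\lesssim\varepsilon^{8/5}.$$

Clip $\tilde m$ to $[-1,1]$. Let $\tilde c$ be the projection of $\tilde p/\tilde m$ onto a fixed ball containing all possible values of $c$, with $\tilde c=0$ where $\tilde m=0$. Then $|\tilde m||\tilde c-c|\le|\tilde p-\tilde mc|$, and hence $|m||\tilde c-c|\lesssim|\tilde m-m|+|\tilde p-p|$. Since $F$ is bounded and has bounded variation, the video $f^\circ(x,t)=\tilde m(t)F(x-\tilde c(t))$ satisfies

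$$\mathbb E\|f-f^\circ\|^2\lesssim\mathbb E\|\tilde m-m\|^2+\mathbb E\int m^2|\tilde c-c|\,dt\lesssim\varepsilon^{4/5}.$$

*Step 2: the image.* Condition on $g^+$. If $\tilde m=0$, output $0=f^\circ$. Otherwise, define

$$U\phi(x,t)=\tilde m(t)\,\phi(x-\tilde c(t))/\|\tilde m\|.$$

This is an isometry that commutes with $P_\Lambda$, and $f^\circ=UF^\circ$ with $F^\circ=\|\tilde m\|F$.

Take $\Lambda=\varepsilon^{-4/5}$ and a fixed ball $\Omega'$ containing the support of every possible $F$. Form the motion-compensated backprojection $\tilde F=\mathbf 1_{\Omega'}U^*B^*g^-$. By (3.8), its mean is $\mathbf 1_{\Omega'}U^*P_\Lambda f$, which lies within $\|f-f^\circ\|+C\Lambda^{-1/2}$ of $F^\circ$. Its covariance is at most $\sigma^2\mathbf 1_{\Omega'}P_\Lambda\mathbf 1_{\Omega'}$, where $\sigma^2=2\pi\varepsilon^2\Lambda$. Thus the noise terms $n_i$ in its curvelet coefficients are Gaussian, with variances $\sigma_i^2\le\sigma^2$ and $\sum_i\sigma_i^2\lesssim\sigma^2\Lambda^2$.

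Soft-threshold these coefficients at $\lambda=2\sigma\sqrt{\log\Lambda}$, synthesize, and apply $U$ to obtain $\tilde f$. Let $\vartheta_i$ be the coefficients of $F^\circ$, and $b_i$ those of the bias. The error in the $i$-th coefficient is at most $\min(|\vartheta_i|,2\lambda)+|b_i|+(|n_i|-\lambda)_+$. We have

$$\sum_i\min(\vartheta_i^2,\lambda^2)\lesssim\lambda^{4/3}\log(1/\lambda)\lesssim\varepsilon^{4/5}\log^2(1/\varepsilon),\qquad\sum_i\mathbb E(|n_i|-\lambda)_+^2\lesssim e^{-\lambda^2/2\sigma^2}\sum_i\sigma_i^2\lesssim\varepsilon^{6/5}.$$

Together with the bias bound and Step 1, this proves the claim. ∎

## 4 Discussion and conclusions

An unknown smooth translation leaves the minimax exponent of tomography unchanged, but it lowers the exponent available to convex sparsity priors from $4/5$ to $2/3$. No choice of frame, weights, exponent $p$ or learned convex network of polynomial size closes this gap. Explicit motion compensation does close it, so the obstruction belongs to the variational model (1.1).

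Theorem 7 holds for every class containing $\mathcal G$, and hence for richer models with rotations or non-rigid deformations. The upper bound in Theorem 10 uses only Lemma 2, so it extends to any class with those properties.

Several questions remain. Theorem 7 concerns the least-squares data term and angles that are well spread at each time. We do not know whether it extends to one projection per time step. It also does not cover nuclear norms of large matrices, such as those in low-rank plus sparse models [20]. Since the hard patterns have rank one, it is natural to ask whether a semidefinite prior of polynomial size can attain $\varepsilon^{4/5}$. Finally, we have not optimized the logarithmic factors or the dependence on $L$.

## Appendix A. Ancillary results: proof of Lemma 3

Place the origin at the centre of the unit square, and fix $r_0\in(\rho_1,\min(\rho_0,1/4))$. Choose admissible smooth $h$ and $z$ that equal a small constant $c_0>0$ on $\{|x|\le3/8\}$ and on $[1/4,3/4]$, respectively. Let $\phi\in C_c^\infty(0,1)$ satisfy $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Define $f_{u,v}$ by the radius function and the path

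$$\rho_u(\theta)=r_0+a\sum_{i=1}^nu_i\,\phi\big(4n(\theta-\alpha)-i+1\big),\qquad q_v(t)=a\,e(\alpha)\sum_{j=1}^nv_j\,\phi\big(2n(t-\tfrac14)-j+1\big).$$

Their second derivatives are $O(an^2)=O(c_1)$. So $f_{u,v}\in\mathcal G$ for small $c_1$ and large $n$.

Let $I_i$ be the arc on which the argument of the $i$-th bump of $\rho_u$ lies in $[3/8,5/8]$. Let $J_j$ be the interval on which the argument of the $j$-th bump of $q_v$ lies in $[1/4,3/4]$. Their lengths are $1/(16n)$ and $1/(4n)$.

*Parts (a) and (b).* The difference of two test videos is bounded by $1$ and is supported in the annulus $||x|-r_0|\le2a$, which has area $O(a)$. A line at signed distance $s$ from the origin meets this annulus in length $O\big(a(||s|-r_0|+a)^{-1/2}\big)$. So each projection of the difference has squared norm $O(a^2\log(1/a))$. This proves (a).

Changing $v_j$ affects a time interval of length $1/(2n)$, and on $J_j$ it displaces the disc by $2a$. This proves (b).

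*The isometry.* Put $m_{ij}=\int_{J_j}\mu_t(I_i)\,dt$. The sum of these numbers is at most $1$, and its average over $\alpha$ is $1/(128\pi)$. Hence the sum is at least $1/(256\pi)$ for a set of $\alpha$ of measure $\gtrsim1$. Fix such an $\alpha$, let $E=\{(i,j):m_{ij}>0\}$, and set

$$\psi(s)=\sqrt{2/a}\,\big(\mathbf 1_{[5/4,3/2)}-\mathbf 1_{[3/2,7/4)}\big)\Big(\frac{s-r_0}a\Big),\qquad w_{ij}(t,\theta,s)=m_{ij}^{-1/2}\,\mathbf 1_{J_j}(t)\,\mathbf 1_{I_i}(\theta)\,\psi(s).$$

The $w_{ij}$ are orthonormal in $Y$. Define $Wy=\sum_Ey_{ij}w_{ij}$.

*Part (c).* Let $t\in J_j$, $\theta\in I_i$ and $s=r_0+a\sigma$, with $\sigma\in[5/4,7/4]$. This ray misses the disc of radius $r_0$, so $W^*Af_0=0$.

Now let $u,v\in\{\pm1\}^n$. The distance of the ray from the moving centre is

$$s'=r_0+a\big(\sigma-v_j\cos(\theta-\alpha)\big)\ge r_0+a/4 .$$

Consider a point of the ray within distance $r_0+a$ of that centre. Its polar angle about the centre differs from $\theta$ by $O(\sqrt a)$, which is at most $1/(32n)$ for small $c_1$. At such angles $\rho_u=r_0+au_i$. Therefore

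$$Af_{u,v}(t,\theta,s)=2c_0^2\big((r_0+au_i)^2-s'^2\big)_+^{1/2}.$$

Since $\cos(\theta-\alpha)\ge\cos(1/4)>0.96$, this vanishes unless $u_i=v_j=1$. In that case it is positive and $O(\sqrt a)$, and its derivative in $s$ is at most $-ca^{-1/2}$ on the whole range of $s$. Its integral against $\psi$ is then $\simeq a$. Integrating over $t$ and $\theta$ gives $\tau_{ij}\simeq a\sqrt{m_{ij}}$.

*Part (d).* Covering $I_i$ by arcs of length $\ell$ gives $m_{ij}\lesssim D/n^2$.

For the norm bound, write $Wy=\gamma(t,\theta)\psi(s)$, so that $\iint\gamma^2\,\mu_t(d\theta)\,dt=|y|^2$. Then

$$A^*Wy(x,t)=\int\gamma(t,\theta)\,\psi(x\cdot e(\theta))\,\mu_t(d\theta).$$

Let $X$ be a standard Gaussian vector in $\mathbb R^2$, and put $k(\theta,\theta')=\mathbb E[\psi(X\cdot e(\theta))\,\psi(X\cdot e(\theta'))]$. The Gaussian density is bounded below on $\Omega$, so

$$\|A^*Wy\|^2\lesssim\int_0^1\!\iint\gamma(t,\theta)\,\gamma(t,\theta')\,k(\theta,\theta')\,\mu_t(d\theta)\,\mu_t(d\theta')\,dt .$$

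The Cauchy–Schwarz inequality gives $|k|\lesssim1$. On the support of $\gamma$ we have $|\theta-\theta'|\le1/4$. Given $X\cdot e(\theta)$, the variable $X\cdot e(\theta')$ is Gaussian with standard deviation $|\sin(\theta-\theta')|$. Its conditional density therefore has derivative $O(|\theta-\theta'|^{-2})$.

The function $\psi$ has integral zero, support of length $a/2$, and $L^1$ norm $O(\sqrt a)$. It follows that

$$|k(\theta,\theta')|\lesssim\min\big(1,\ a^2|\theta-\theta'|^{-2}\big).$$

Summing over arcs of length $\ell\ge a$ gives $\int|k(\theta,\theta')|\,\mu_t(d\theta')\lesssim D\ell$ on the support of $\gamma$. Schur's test yields $\|A^*Wy\|^2\lesssim D\ell\,|y|^2$. ∎
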